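# Convergence and limit laws of stochastic approximations under a polynomially mixing Metropolis dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recursion
$$\theta_{n+1}=\theta_n+\Delta_{n+1}H_{\theta_n}(X_{n+1}),\qquad \Delta_n=\Delta_1n^{-b},$$
driven by reversible kernels whose moves have a density, such as Metropolis–Hastings kernels. We assume a minorization condition, and Lipschitz dependence of $H_\theta$ and of the log-densities on $\theta$, with bounds controlled by an exponentially integrable function. Each kernel, taken separately, mixes at rate $t^{-\kappa}$, where $\kappa>0$ may be arbitrarily small. No drift function is assumed. For $1/(1+\kappa)<b\le1$, we prove almost sure convergence to the stationary set of a Lyapunov function, on the event that the parameter stays in a compact set and the chain is recurrent. The threshold is sharp. For $\max\{1/2,1/(1+\kappa)\}<b<1$, we prove that at a regular stable root the averaged iterates have, up to a linear map, the same limit laws as the averages of the stationary chain at that root. These laws may be Gaussian or stable. We apply the results to the MCMC-SAEM algorithm with a heavy-tailed random walk proposal, including Independent Component Analysis with Weibull sources and noise, whose posterior density is unbounded.

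**MSC subject classifications:** Primary 62L20, 60J05; secondary 60F05, 65C05.

**Keywords and phrases:** stochastic approximation, subgeometric ergodicity, Poisson equation, averaging, stable laws.

## 1. Introduction

Many estimation procedures seek a zero of a mean field $h(\theta)=\pi_\theta(H_\theta)$, where the law $\pi_\theta$ can only be sampled through a Markov kernel $P_\theta$. They alternate one move of the chain and one update of the parameter:
$$X_{n+1}\sim P_{\theta_n}(X_n,\cdot),\qquad \theta_{n+1}=\theta_n+\Delta_{n+1}H_{\theta_n}(X_{n+1}).\tag{1}$$
Examples are the MCMC-SAEM algorithm [10], stochastic gradient methods for marginal likelihoods, and adaptive MCMC.

The usual analysis of (1) needs solutions of the Poisson equation that are regular in $\theta$ [5]. Andrieu, Moulines and Priouret [2] obtain them from a geometric drift condition shared by the kernels. Central limit theorems are known under assumptions on the Poisson equation or under strong drift conditions [6, 8]. Atchadé and Fort [3, 4] treat adaptive algorithms with a shared polynomial drift function. When the noise does not depend on $\theta$, an averaging rate is enough for convergence [11]. Stable limits are known for averaged stochastic gradient descent with infinite-variance innovations [19].

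Debavelaere, Durrleman and Allassonnière [7] observe that Metropolis chains met in practice are often only subgeometric, and they propose to extend [2] to such chains. Their inequality (11) bounds $P_\theta^k-\pi_\theta$ with the same weighted norm on both sides. By submultiplicativity, such a bound is already geometric. For a properly subgeometric chain the two weights differ, and the usual perturbation argument for the Poisson equation loses either regularity or moments.

We show that for reversible kernels of Metropolis type this loss is only logarithmic (Proposition 4.2). This has three consequences, under the regularity hypotheses of Sections 2 and 3.

1. A polynomial mixing rate for each fixed kernel can replace the common drift function. The rate need not be summable, and its constant may depend arbitrarily on $\theta$.
2. For the rate $t^{-\kappa}$ and steps $n^{-b}$, stable and recurrent trajectories converge when $b(1+\kappa)>1$. This condition cannot be weakened.
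3. At a regular stable root, the averaged algorithm inherits the limit theorem of the single chain $P_{\theta^*}$. We get the central limit theorem when $\kappa>1$. When $\kappa<1$ we get the optimal error exponent $\kappa/(1+\kappa)$, and the limit can be a stable law.

To our knowledge, these statements are new for kernels that depend on the parameter. No result of [7] is used. Our hypotheses do not contain theirs: we require reversibility and moves with a density, and our truncation also monitors the returns of the chain.

## 2. Stochastic approximation framework with Metropolis dynamic

### 2.1. Metropolis dynamic

Let $\Theta\subset\mathbb R^{n_\theta}$ be open and convex. Let $\pi_\theta=p_\theta\mu$ be probability measures on a $\sigma$-finite space $(\mathcal X,\mu)$, with $p_\theta>0$. All maps are jointly measurable. The steps are $\Delta_n=\Delta_1n^{-b}$ with $\Delta_1>0$ and $0<b\le1$. The recursion (1) may start at any time from any state, and it is stopped if it leaves $\Theta$.

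**(A1)** There is a $C^1$ function $w:\Theta\to\mathbb R$ with $\langle\nabla w,h\rangle\le0$. The set $w(\mathcal L)$ has empty interior, where $\mathcal L=\{\langle\nabla w,h\rangle=0\}$.

**(A2)** There are symmetric functions $j_\theta\ge0$ with $a_\theta(x):=\int j_\theta(x,y)\pi_\theta(dy)\le1$ and
$$P_\theta(x,dy)=j_\theta(x,y)\pi_\theta(dy)+(1-a_\theta(x))\delta_x(dy).$$
There is a set $\mathcal C$ with $\mu(\mathcal C)>0$ such that $j_\theta$ is bounded away from zero on $\mathcal C\times\mathcal C$, locally uniformly in $\theta$.

A Metropolis–Hastings kernel with proposal density $q_\theta$ has this form, with
$$j_\theta(x,y)=\min\{q_\theta(x,y)/p_\theta(y),\ q_\theta(y,x)/p_\theta(x)\}.$$

### 2.2. Truncation process

We use a variant of the restarts of [2, 7]. Fix $x_0\in\mathcal C$, compact sets $\mathcal K_q\subset\operatorname{int}\mathcal K_{q+1}$ with union $\Theta$, and $\theta_0\in\mathcal K_0$. Run (1) from $(x_0,\theta_0)$. If $q$ restarts have occurred before time $n$, replace $(X_n,\theta_n)$ by $(x_0,\theta_0)$ when

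- $\theta_n\notin\mathcal K_q$, or
- $X_k\notin\mathcal C$ for all $k\in[n/2,n]$.

The index of the step sequence is not reset. We call this the *truncated process*.

## 3. Convergence and limit laws under polynomial mixing

**(H1)** For every compact $\mathcal K\subset\Theta$ there are $L:\mathcal X\to[1,\infty)$ and $\beta\ge1$ such that, for $\theta,\theta'\in\mathcal K$,
$$p_{\theta'}(x)\le e^{|\theta-\theta'|L(x)}p_\theta(x),\qquad j_{\theta'}(x,y)\le e^{|\theta-\theta'|(L(x)+L(y))}j_\theta(x,y),$$
$$j_\theta(x,y)\le e^{L(x)},\qquad |H_\theta|\le L^\beta,\qquad |H_\theta-H_{\theta'}|\le|\theta-\theta'|L^\beta,$$
and $\pi_\theta(e^{c_\theta L})<\infty$ for some $c_\theta>0$.

The first inequality and a finite covering of $\mathcal K$ give $c_L>0$ with
$$\sup_{\theta\in\mathcal K}\pi_\theta(e^{c_LL})<\infty.\tag{2}$$
Since $|p_\theta-p_{\theta'}|\le|\theta-\theta'|L(p_\theta+p_{\theta'})$, the mean field is locally Lipschitz. So is $\theta\mapsto\pi_\theta(f)$ for bounded $f$.

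Mixing is expressed by a weak Poincaré inequality [1, 17]. Let $\mathcal D_\theta(f)=\pi_\theta(f(I-P_\theta)f)$ and fix $\kappa>0$. We say that (H2) holds at $\theta$ if:

**(H2)** There is $C_\theta$ such that $\operatorname{Var}_{\pi_\theta}f\le t\,\mathcal D_\theta(f)+C_\theta t^{-\kappa}$ for all $t\ge1$ and $0\le f\le1$.

**Remark 3.1.** (H2) holds whenever the stationary chain with kernel $P_\theta$ has strong mixing coefficients $O(t^{-\kappa})$. Indeed, for integer $t$ we have $1-z^t\le t(1-z)$ on $[-1,1]$. The spectral theorem then gives $\operatorname{Var}f\le t\mathcal D_\theta(f)+\operatorname{Cov}(f(X_0),f(X_t))$.

**Theorem 3.1.** *Assume (A1), (A2), (H1), and (H2) at every $\theta$. Let $1/(1+\kappa)<b\le1$.*

*(i) Consider (1) on the event that $(\theta_n)$ stays in a compact subset of $\Theta$ and $X_n\in\mathcal C$ infinitely often. For each bounded $f$, almost surely on this event,*
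$$d(\theta_n,\mathcal L)\to0,\qquad \frac1n\sum_{k\le n}\big(f(X_k)-\pi_{\theta_k}(f)\big)\to0 .$$

*(ii) Suppose that $\{w\le M_1\}$ is compact for some $M_1>w(\theta_0)$. Then, almost surely, the truncated process restarts finitely many times and both limits hold.*

The second theorem needs mixing at one parameter value only. Put
$$\gamma=\max\Big\{\frac12,\frac1{1+\kappa}\Big\},\qquad \bar\theta_n=\frac1n\sum_{k=1}^n\theta_k .$$

**Theorem 3.2.** *Assume (A2), (H1), and (H2) at a point $\theta^*$. Suppose that $h(\theta)=A(\theta-\theta^*)+O(|\theta-\theta^*|^2)$, where all eigenvalues of $A$ have negative real part. Let $\gamma<b<1$. For (1) or for the truncated process, let $\Omega_*$ be the event that $\theta_n\to\theta^*$, that $X_n\in\mathcal C$ infinitely often, and that there are finitely many restarts. Assume $\mathbb P(\Omega_*)>0$, and let $(X_k^*)$ be the stationary chain with kernel $P_{\theta^*}$.*

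*(i) Given $\Omega_*$, we have $\bar\theta_n-\theta^*=O_{\mathbb P}(n^{\gamma-1+\varepsilon})$ for every $\varepsilon>0$.*

*(ii) There is $c>0$ such that, for every deterministic sequence $a_n\ge n^{\gamma-c}$, the difference between the characteristic functions of*
$$\frac n{a_n}(\bar\theta_n-\theta^*)\ \text{ given }\Omega_*\qquad\text{and}\qquad-\frac1{a_n}A^{-1}\sum_{k=1}^nH_{\theta^*}(X_k^*)$$
*tends to zero pointwise. Hence one sequence converges in law if and only if the other does, and the limits agree.*

*(iii) If $\kappa>1$, the asymptotic covariance $\Sigma$ of $n^{-1/2}\sum_{k\le n}H_{\theta^*}(X_k^*)$ is finite. Given $\Omega_*$,*
$$\sqrt n(\bar\theta_n-\theta^*)\Rightarrow\mathcal N(0,A^{-1}\Sigma A^{-\top}).$$

## 4. Proof of Theorem 3.1

### 4.1. Plan of the proof and notation

We work on one dyadic time scale at a time. We first show that potentials of positive functions are log-Lipschitz in $\theta$. From them we build a drift function, which depends on $\theta$, and approximate solutions of the Poisson equation. These control the noise.

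Fix a convex compact set $\mathcal K\subset\Theta$ and a compact set $\mathcal K'\subset\operatorname{int}\mathcal K$. Since $b(1+\kappa)>1$, we can choose exponents with
$$1<\alpha<1+\kappa,\qquad \rho<1,\qquad 1/\alpha<\tau<b\rho.\tag{3}$$
For a large power of two $N$, set
$$T=N^\tau,\quad\lambda=1/T,\quad U=T^{\max(2-\alpha,0)},\quad\Lambda=(\log N)^2,\quad\mathcal X_N=\{L\le\Lambda\}.$$
The constants $c,C>0$ do not depend on $N$, $\theta$ or $x$. The letter $\ell$ stands for $C(\log N)^C$. All three may change from line to line. A quantity is *negligible* if it is $O(N^{-B})$ for every $B$.

Let $\tilde\pi_\theta$ be the unnormalized restriction of $\pi_\theta$ to $\mathcal X_N$. Let $\tilde P_\theta$ be the kernel on $\mathcal X_N$ obtained by rejecting moves that leave $\mathcal X_N$. It is $\tilde\pi_\theta$-reversible.

We use a symmetric version of Nummelin's splitting [14]. Take a subset $\mathcal C_0\subset\mathcal C$ of positive measure on which $L$ is bounded. Put $\nu=\pi_\vartheta(\cdot\mid\mathcal C_0)$ for some fixed $\vartheta\in\mathcal K$, and
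$$s_\theta=\delta\,\frac{d\nu}{d\pi_\theta},\qquad \hat\jmath_\theta(x,y)=j_\theta(x,y)-\frac{s_\theta(x)s_\theta(y)}\delta .$$
The density $d\nu/d\pi_\theta$ is uniformly bounded. By (A2), we can fix $\delta>0$ so that $\hat\jmath_\theta\ge j_\theta/2$.

The kernel $Q_\theta u=\tilde P_\theta u-s_\theta\nu(u)$ is then sub-Markov and self-adjoint. Define
$$\mathcal A_\theta=(1+\lambda)I-Q_\theta,\qquad G_\theta=\mathcal A_\theta^{-1}=\sum_{i\ge0}(1+\lambda)^{-i-1}Q_\theta^i .$$
For bounded $f\ge0$, we have $f/2\le G_\theta f\le T\sup f$. Moreover,
$$\mathcal A_\theta u(x)=(\lambda+s_\theta(x))u(x)+\int\hat\jmath_\theta(x,y)(u(x)-u(y))\,\tilde\pi_\theta(dy),\tag{4}$$
$$\tilde\pi_\theta(\mathcal A_\theta u)=\lambda\tilde\pi_\theta(u)+\delta\nu(u).\tag{5}$$
By (H1) and $\hat\jmath_\theta\ge j_\theta/2$, the logarithms of $p_\theta$, $s_\theta$ and $\hat\jmath_\theta$ are $C\Lambda$-Lipschitz in $\theta$ on $\mathcal X_N$, wherever these functions do not vanish. Their zero sets do not depend on $\theta$.

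### 4.2. Regularity of the potentials

Write $\nabla u=u(x)-u(y)$ and $m_\theta(dx,dy)=\hat\jmath_\theta(x,y)\tilde\pi_\theta(dx)\tilde\pi_\theta(dy)$. The form of $\mathcal A_\theta$ is
$$\mathcal E_\theta(u,v)=\tilde\pi_\theta(v\mathcal A_\theta u)=\frac12\int\nabla u\,\nabla v\,dm_\theta+\tilde\pi_\theta((\lambda+s_\theta)uv).$$
Let $\mathcal E_\theta^{\rm abs}(u,v)$ be the last expression with $|\nabla u\,\nabla v|$ in place of $\nabla u\,\nabla v$.

The next lemma says that there is little cancellation in the mutual energy of two positive potentials. Its logarithmic test function is in the spirit of Moser [12]. Related bounds without cancellation are known for electrical flows [18].

**Lemma 4.1.** *Let $u,v$ be bounded and positive, with $\mathcal A_\theta u\ge0$ and $\mathcal A_\theta v\ge0$. Suppose that $\sup u/\inf u$ and $\sup v/\inf v$ are at most $e^D$. Then*
$$\mathcal E_\theta^{\rm abs}(u,v)\le2(1+D)\,\mathcal E_\theta(u,v).$$

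*Proof.* Drop the index $\theta$. Put $\Psi(t)=t+t\log(\sup u/t)$. On the range of $u$ we have $\Psi'\ge0$, $\Psi(t)-t\Psi'(t)=t$ and $\Psi(t)\le(1+D)t$. Also,
$$\Psi(t)+\Psi'(t)(t'-t)-\Psi(t')=t'\log(t'/t)-t'+t\ge(\sqrt t-\sqrt{t'})^2.$$
By (4) and $\Psi'(u)\mathcal Au\ge0$,
$$\mathcal A\Psi(u)(x)\ge(\lambda+s(x))u(x)+\int\hat\jmath(x,y)(\nabla\sqrt u)^2\,\tilde\pi(dy).$$
Integrate against $v\,d\tilde\pi$ and use symmetry:
$$\tilde\pi((\lambda+s)uv)+\frac12\int(v(x)+v(y))(\nabla\sqrt u)^2dm\le\tilde\pi(\Psi(u)\mathcal Av)\le(1+D)\mathcal E(u,v).$$
The same bound holds with $u$ and $v$ exchanged. We add the two and conclude with
$$|\nabla u\,\nabla v|\le(v(x)+v(y))(\nabla\sqrt u)^2+(u(x)+u(y))(\nabla\sqrt v)^2.$$
This last inequality follows from $\nabla u=(\sqrt{u(x)}+\sqrt{u(y)})\nabla\sqrt u$ and the arithmetic–geometric mean inequality. □

**Proposition 4.2.** *For each $D\ge1$ there is $C$ with the following property. If $1\le f\le e^{D\Lambda}$ and $x\in\mathcal X_N$, then $\theta\mapsto\log G_\theta f(x)$ is $C\Lambda^2$-Lipschitz on $\mathcal K$.*

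*Proof.* Fix $N$, $x$ and $\theta$, and let $\epsilon=|\theta'-\theta|\to0$. The terms $O(\epsilon^2)$ below may depend on $N$. Put $u=G_\theta f$ and $u'=G_{\theta'}f$. On bounded functions $\mathcal A_{\theta'}-\mathcal A_\theta$ has norm $O(\epsilon)$, so uniformly on $\mathcal X_N$,
$$u-u'=G_\theta(\mathcal A_{\theta'}-\mathcal A_\theta)u+O(\epsilon^2).$$
Let $1\le g\le e^{(D+3)\Lambda}$ and $v=G_\theta g$. By self-adjointness,
$$\tilde\pi_\theta(g(u-u'))=\mathcal E_{\theta'}(u,v)-\mathcal E_\theta(u,v)+(\tilde\pi_\theta-\tilde\pi_{\theta'})(vf)+O(\epsilon^2).$$
The difference of the two forms is at most $C\Lambda\epsilon\,\mathcal E_\theta^{\rm abs}(u,v)$ in absolute value. The next term is at most $C\Lambda\epsilon\,\tilde\pi_\theta(vf)$. We have $\mathcal E_\theta(u,v)=\tilde\pi_\theta(vf)=\tilde\pi_\theta(gu)$, and both $u$ and $v$ lie between $1/2$ and $e^{C\Lambda}$. Lemma 4.1 therefore gives
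$$|\tilde\pi_\theta(g(u-u'))|\le C\Lambda^2\epsilon\,\tilde\pi_\theta(gu)+O(\epsilon^2).$$
Apply this to $g=1$ and to $g=1+Te^{D\Lambda}\hat\jmath_\theta(x,\cdot)$. The second choice is allowed because $j_\theta\le e^\Lambda$. Subtracting, and using $u\le Te^{D\Lambda}$, we get
$$\Big|\int\hat\jmath_\theta(x,\cdot)(u-u')\,d\tilde\pi_\theta\Big|\le C\Lambda^2\epsilon\Big(2+\int\hat\jmath_\theta(x,\cdot)u\,d\tilde\pi_\theta\Big)+O(\epsilon^2).\tag{6}$$
By (4),
$$u(x)=\frac{f(x)+\int\hat\jmath_\theta(x,\cdot)u\,d\tilde\pi_\theta}{\lambda+s_\theta(x)+\int\hat\jmath_\theta(x,\cdot)\,d\tilde\pi_\theta}.$$
By (6) and $f\ge1$, replacing $u$ by $u'$ changes the numerator by a relative amount at most $C\Lambda^2\epsilon+O(\epsilon^2)$. Replacing $\theta$ by $\theta'$ in the coefficients changes the quotient by a relative amount at most $C\Lambda\epsilon$. Hence
$$\limsup_{\theta'\to\theta}\frac{|\log u'(x)-\log u(x)|}{|\theta'-\theta|}\le C\Lambda^2.$$
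This holds at every point of the convex set $\mathcal K$, which proves the claim. □

### 4.3. Construction of a drift function

Let $V_\theta=G_\theta1$, so that $1/2\le V_\theta\le T$.

**Lemma 4.3.** *For $0<\kappa'<\kappa$, we have $\tilde\pi_\theta(V_\theta^{\kappa'})\le C$ on $\mathcal K$. If (H2) is assumed only at $\theta^*$, this holds when $\mathcal K$ is a small enough ball around $\theta^*$, depending on $\kappa'$.*

*Proof.* Fix a point $\theta_1$ at which (H2) holds, and a small $\epsilon>0$. Let $0\le f\le1$ vanish outside $\mathcal X_N$. Since $d\nu/d\pi_{\theta_1}$ is bounded,
$$\pi_{\theta_1}(f^2)\le C\big(\operatorname{Var}_{\pi_{\theta_1}}f+\nu(f)^2\big)\le C\big(t\mathcal D_{\theta_1}(f)+\nu(f)^2+t^{-\kappa}\big).$$
For $1\le t\le T$, let $E=\{L\le B\log t\}$ with $B=(\kappa+1)/c_L$. Then $E\subset\mathcal X_N$ for large $N$, and $\pi_\theta(E^c)\le Ct^{-\kappa-1}$ by (2). Pairs outside $E\times E$ contribute at most $\pi_{\theta_1}(E^c)$ to $\mathcal D_{\theta_1}(f)$.

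If $|\theta-\theta_1|\le\epsilon/(5B)$, passing from $\theta_1$ to $\theta$ changes $p$ on $E$ by a factor at most $t^{\epsilon/5}$, and $j$ on $E\times E$ by a factor at most $t^{2\epsilon/5}$. Also $\mathcal E_\theta(f,f)\ge\tilde\pi_\theta(f(I-\tilde P_\theta)f)+\delta\nu(f)^2$. Therefore
$$\tilde\pi_\theta(f^2)\le C_1t^{1+\epsilon}\mathcal E_\theta(f,f)+Ct^{\epsilon-\kappa},\qquad1\le t\le T.\tag{7}$$
A finite covering makes (7) uniform on $\mathcal K$, with $C_1\ge1$.

Take $f=\min\{(V_\theta/y-1)_+,1\}$. Then $(\nabla f)^2\le y^{-1}\nabla f\,\nabla V_\theta$ and $f^2\le fV_\theta/y$, so
$$\mathcal E_\theta(f,f)\le y^{-1}\mathcal E_\theta(f,V_\theta)\le y^{-1}\tilde\pi_\theta(V_\theta>y).$$
For large $y\le T$, choose $t$ with $C_1t^{1+\epsilon}=2^{-\kappa-1}y$. With $\kappa''=(\kappa-\epsilon)/(1+\epsilon)$, (7) becomes
$$\tilde\pi_\theta(V_\theta>2y)\le2^{-\kappa-1}\tilde\pi_\theta(V_\theta>y)+Cy^{-\kappa''}.$$
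This is trivially true for $y>T$. Iterating gives $\tilde\pi_\theta(V_\theta>y)\le Cy^{-\kappa''}$. It remains to choose $\epsilon$ so that $\kappa''>\kappa'$. □

Fix $\kappa'\in(\alpha-1,\kappa)$ and put $\omega=(\alpha-1)/\kappa'\in(0,1)$. Define
$$W_\theta=G_\theta\big(V_\theta^{\kappa'}+e^{c_LL}\big),\qquad Y_\theta=W_\theta^{\omega}V_\theta^{1-\omega}.$$

**Lemma 4.4.** *The functions $\log V_\theta(x)$ and $\log Y_\theta(x)$ are $C\Lambda^2$-Lipschitz in $\theta$. Moreover,*
$$Y_\theta\ge cV_\theta^\alpha,\qquad Y_\theta\ge\tfrac12e^{\omega c_LL},\qquad\tilde P_\theta Y_\theta\le(1+\lambda)Y_\theta-(1-\omega)\frac{Y_\theta}{V_\theta}+C.\tag{8}$$
*There is a set $\mathcal C'\subset\mathcal C_0$ of positive measure, independent of $N$, on which $\sup_\theta Y_\theta\le\ell$ for all large $N$.*

*Proof.* The Lipschitz bounds follow from Proposition 4.2 and the positivity of $G_\theta$, applied first to $V$ and then to $W$.

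Drop the index $\theta$. By Jensen's inequality and convexity,
$$QV^{1+\kappa'}\ge(QV)^{1+\kappa'}\ge V^{1+\kappa'}+(1+\kappa')V^{\kappa'}(QV-V).$$
Hence $\mathcal AV^{1+\kappa'}\le(1+\kappa')V^{\kappa'}$, and so $V^{1+\kappa'}\le(1+\kappa')W$. This gives the first bound in (8). The second follows from $Gf\ge f/2$.

Next, $QW\le(1+\lambda)W$ and $QV=(1+\lambda)V-1$. By Hölder's inequality and concavity,
$$QY\le(QW)^\omega(QV)^{1-\omega}\le(1+\lambda)Y-(1-\omega)Y/V.$$
By (5), (2) and Lemma 4.3, $\nu(Y)\le\nu(W)\le C$. This proves the third bound.

A net of mesh $\Lambda^{-2}$ in $\mathcal K$ now gives $\nu(\sup_\theta Y_\theta)\le(\log N)^B$ for some $B$. So the sum over large dyadic $N$ of $(\log N)^{-B-2}\sup_\theta Y_\theta$ is $\nu$-integrable. Let $\mathcal C'$ be a set of positive $\nu$-measure on which this sum is bounded. □

We record the following consequences of $1/2\le V_\theta\le T$, (8) and Lemma 4.3:
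$$V_\theta+U\le CUV_\theta^{\alpha-1},\qquad V_\theta^2\le CUY_\theta,\qquad\tilde\pi_\theta(V_\theta)\le CU.\tag{9}$$
By (A2), we also have $\pi_\theta(\mathcal C')\ge c$ and $P_\theta(x,\mathcal C')\ge c$ for $x\in\mathcal C$ and $\theta\in\mathcal K$.

### 4.4. Control of the fluctuations

The *restricted recursion* is (1) with $\tilde P$ in place of $P$. Start it at a time $k_0\in[N^\rho,8N]$ from a point of $\mathcal C'\times\mathcal K'$. Write $Y_k=Y_{\theta_k}(X_k)$, and similarly for other families of functions. Write $\mathbb E_k$ for conditional expectation given the past $\mathcal F_k$.

Let $\sigma$ be a stopping time no later than the exit time of $(\theta_k)$ from $\mathcal K'$, and put
$$\zeta=\sigma\wedge8N\wedge\inf\{k\ge k_0:Y_k>(NT^\alpha)^{1/2}\}.$$
By (3) and (8), for $k<\zeta$,
$$\Lambda^2|\theta_{k+1}-\theta_k|=o(\lambda),\qquad\lambda V_k\le N^{-c},\qquad e^{L(X_k)}\le N^C.\tag{10}$$
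In particular, $\theta_\zeta\in\mathcal K$. Everything in this subsection also applies to the *frozen* recursion, in which $\theta_k$ is constant.

**Lemma 4.5.** *We have $\mathbb E[Y_k;k\le\zeta]\le CT$. For $k'\ge k$, on $\{k\le\zeta\}$,*
$$\mathbb E_k\Big[Y_{k'\wedge\zeta}+c\sum_{k\le i<k'\wedge\zeta}V_i^{\alpha-1}\Big]\le Y_k+C(k'-k).\tag{11}$$
*The restricted and original recursions can be coupled so that, with probability at least $1-N^{-c}$, they agree up to time $\zeta$ and $\zeta=\sigma\wedge8N$.*

*Proof.* On $\{k<\zeta\}$, Lemma 4.4 and (10) give
$$\mathbb E_kY_{k+1}\le(1+\lambda)\tilde P_{\theta_k}Y_{\theta_k}(X_k)\le Y_k-cY_k/V_k+C.$$
Since $V_k\le T$ and $Y_{k_0}\le\ell$, induction gives the first claim. Summation gives (11).

In particular $\mathbb EY_\zeta\le CN$, so $\mathbb P(Y_\zeta>(NT^\alpha)^{1/2})\le C(N/T^\alpha)^{1/2}$. Before $\zeta$, the original chain leaves $\mathcal X_N$ in one step with probability at most $e^{L(X_k)}\pi_{\theta_k}(L>\Lambda)$. This is negligible by (2) and (10). □

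Call a family of complex functions $F_\theta$ on $\mathcal X_N$ *normalized* if $|F_\theta|\le1$ and $|F_\theta-F_{\theta'}|\le|\theta-\theta'|$. Put $g_\theta=G_\theta F_\theta$. Apply Proposition 4.2 to $1$, $2+\operatorname{Re}F_\theta$ and $2+\operatorname{Im}F_\theta$. For $|\theta-\theta'|\le\Lambda^{-2}$, this gives
$$|g_\theta|\le V_\theta,\qquad|g_\theta-g_{\theta'}|\le C\Lambda^2|\theta-\theta'|\,V_\theta.\tag{12}$$
Thus one weight controls both the approximate Poisson solution and its Lipschitz constant.

By definition, $\tilde P_\theta g_\theta=g_\theta-F_\theta+\lambda g_\theta+s_\theta\nu(g_\theta)$. Formula (5) gives $\delta\nu(g_\theta)=\tilde\pi_\theta(F_\theta)-\lambda\tilde\pi_\theta(g_\theta)$. It also gives $\nu(V_\theta)\le1/\delta$, so $\tilde P_\theta V_\theta\le CV_\theta$. With (9), (10) and (12), we obtain on $\{k<\zeta\}$
$$\mathbb E_kg_{k+1}=g_k-F_k+r_k,\qquad|r_k|\le C\lambda(V_k+U)+C|\tilde\pi_{\theta_k}(F_{\theta_k})|.\tag{13}$$

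**Lemma 4.6.** *Let $F$ be real and normalized, with $|\tilde\pi_\theta(F_\theta)|\le\lambda$. For an interval $I\subset[k_0,8N]$, put $S_I=\sum_{k\in I,\,k<\zeta}F_k$.*

*(a) For each $b'>\tau$ there is $c>0$ such that $\mathbb P(|S_I|>N^{-c}|I|)$ is negligible, uniformly over $|I|\ge N^{b'}$.*

*(b) If $\alpha\le2$, then $\mathbb ES_I^2\le CU(|I|+T)$.*

*Proof.* Write $I=[k_1,k_2)$. We may work on $\{k_1<\zeta\}$.

(a) Choose $\eta=N^{-c'}$ with $0<2c'<b'-\tau$ and $c'$ so small that $|r_k|\le\eta$ before $\zeta$. This is possible by (10). Put $u=\eta/T$, so that $|ug_k|\le\eta$. By (13),
$$\mathbb E_k(1+ug_{k+1})\le(1+ug_k)\exp(-uF_k+Cu\eta).$$
Hence $(1+ug_k)\exp\big(u\sum_{k_1\le i<k}(F_i-C\eta)\big)$, stopped at $\zeta$, is a supermartingale. Markov's inequality gives
$$\mathbb P(S_I>(C+1)\eta|I|)\le3\exp(-\eta^2|I|/T).$$
The same holds for $-F$.

(b) Put $S_k=\sum_{k_1\le i<k}(F_i-r_i)$. The remainders $r_k$ are bounded, so (13) gives
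$$\mathbb E_k[S_{k+1}^2+2S_{k+1}g_{k+1}]-(S_k^2+2S_kg_k)=2(F_k-r_k)g_k-(F_k-r_k)^2\le CV_k .$$
Sum up to $k'=k_2\wedge\zeta$ and use $2|S_{k'}g_{k'}|\le S_{k'}^2/2+2V_{k'}^2$. By (9) and Lemma 4.5, $\mathbb ES_{k'}^2\le CU(|I|+T)$.

It remains to bound $\sum|r_k|\le C\lambda UR$, where $R=\sum_{k_1\le k<k'}V_k^{\alpha-1}$. Before $\zeta$, the right side of (11) is at most $CT^\alpha$. Therefore
$$\mathbb ER^2\le2\,\mathbb E\sum_{k_1\le k<k'}V_k^{\alpha-1}\,\mathbb E_k\sum_{k\le i<k'}V_i^{\alpha-1}\le CT^\alpha(|I|+T).$$
Since $(\lambda U)^2T^\alpha=U$, the result follows. □

We now join the dyadic scales. Fix $b'\in(\tau,b)$ and put $l_k=\lceil k^{b'}\rceil$.

**Proposition 4.7.** *Let $F_\theta$ be vector valued with $\pi_\theta(F_\theta)=0$. Suppose that $|F_\theta|$ and its Lipschitz constant in $\theta$ are at most $CL^\beta$. Start (1) at a large time $k_0$ in $\mathcal C'\times\mathcal K'$, and let $\sigma$ be the exit time from $\mathcal K'$. With probability at least $1-Ck_0^{-c}$, for all $k\ge k_0$,*
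$$L(X_k)\le(\log k)^2\ \text{ if }k\le\sigma,\qquad\Big|\sum_{i=k}^{k+l_k-1}F_{\theta_i}(X_i)\Big|\le k^{-c}l_k\ \text{ if }k+l_k\le\sigma.\tag{14}$$
*From any initial condition, both bounds hold for all large $k$, almost surely on the event that $\theta_k\in\mathcal K'$ eventually and $X_k\in\mathcal C$ infinitely often.*

*Proof.* Add the coordinate $1_{\mathcal C'}-\pi_\theta(\mathcal C')$ to $F$. Every window $[k,k+l_k)$ that satisfies (14) then contains a visit to $\mathcal C'$. On $\mathcal X_N$, the coordinates of $F/\ell$ are normalized and have negligible $\tilde\pi_\theta$-integrals.

For the scale with $N\le k_0<2N$, set $k^N=k_0$. For larger $N$, let $k^N$ be the first visit to $\mathcal C'$ in $[N,2N)$ before $\sigma$, if there is one. Apply Lemmas 4.5 and 4.6(a) at each of these stopping times. Outside an event of probability at most $\sum_NCN^{-c}\le Ck_0^{-c}$, (14) holds for $k\in[k^N,4N]$ whenever $k^N$ exists. If also $\sigma>4N$, the window starting at $2N$ shows that $k^{2N}$ exists. Induction proves the first claim.

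For the second claim, fix $k^*$. Let $E$ be the event that the parameter is outside $\mathcal K'$ at some time $k\ge k^*$, or that both bounds hold eventually. Since $P_\theta(x,\mathcal C')\ge c$ on $\mathcal C$, the first claim gives $\mathbb P(E\mid\mathcal F_k)\ge c/2$ whenever $k$ is large and $X_k\in\mathcal C$. By Lévy's zero–one law, $E$ holds almost surely on $\{X_k\in\mathcal C\text{ infinitely often}\}$. Finally, $k^*$ is arbitrary. □

### 4.5. End of the proof

Apply Proposition 4.7 to $F_\theta=(H_\theta-h(\theta),\,f-\pi_\theta(f))$. Define $k_{i+1}=k_i+l_{k_i}$ and $t_i=\sum_{k_i<k\le k_{i+1}}\Delta_k$. Then $t_i\asymp k_i^{b'-b}$ and $\sum t_i=\infty$.

Under (14), the parameter moves by at most $Ct_i(\log k_i)^{2\beta}$ in the $i$-th window. The steps in this window agree up to a factor $1+O(k_i^{b'-1})$. Using the Lipschitz bounds on $H$ and $h$, and shifting the summation index by one, we get
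$$\theta_{k_{i+1}}=\theta_{k_i}+t_i\big(h(\theta_{k_i})+O(k_i^{-c})\big).\tag{15}$$
Consequently, with a deterministic $o(1)$,
$$w(\theta_{k_{i+1}})=w(\theta_{k_i})+t_i\big(\langle\nabla w,h\rangle(\theta_{k_i})+o(1)\big).\tag{16}$$
Let $M\notin w(\mathcal L)$. Near the compact set $\mathcal K\cap\{w=M\}$, the function $\langle\nabla w,h\rangle$ is bounded above by a negative constant. So for $k_i$ beyond a deterministic threshold,
$$w(\theta_{k_i})\le M\ \Longrightarrow\ w(\theta_{k_{i+1}})\le M.\tag{17}$$

*Proof of (i).* By a countable exhaustion of $\Theta$, we may assume that the parameter stays in $\mathcal K'$. Then (14) holds eventually, and summing over the windows gives the law of large numbers.

The levels $M\notin w(\mathcal L)$ are dense, so (17) forces $w(\theta_{k_i})$ to converge. Suppose that $(\theta_{k_i})$ has a limit point outside $\mathcal L$. After each late visit close to that point, (15) keeps the sequence in a region where $\langle\nabla w,h\rangle\le-c$ until $\sum t_i$ has increased by a fixed amount. By (16), $w$ then drops by a fixed amount, which contradicts its convergence. Hence $d(\theta_n,\mathcal L)\to0$.

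*Proof of (ii).* Choose $M\in(w(\theta_0),M_1)\setminus w(\mathcal L)$, and take $\mathcal K'$ containing $\{w\le M_1\}$ in its interior. Let $q$ be large, so that $\mathcal K'\subset\mathcal K_q$. Suppose that the $q$-th restart occurs at time $k\ge q$.

With conditional probability at least $c$, we have $X_{k+1}\in\mathcal C'$, hence $w(\theta_{k+1})\le M$, and the recursion continued without restarts satisfies (14) from time $k+1$. On this event, (17) and the bound on the displacement in a window show by induction that $\sigma=\infty$. Every window contains a visit to $\mathcal C'$, so neither restart rule is triggered again.

Each late restart is therefore the last one with conditional probability at least $c$, and the number of restarts is almost surely finite. The final run stays in a compact set and visits $\mathcal C$ infinitely often. We conclude by applying (i) to the recursion started at time $0$ and at each restart time. □

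## 5. Proof of Theorem 3.2

### 5.1. A first rate and the choice of exponents

Put $e_k=\theta_k-\theta^*$ and $F_\theta=H_\theta-h(\theta)$. By Lemma 4.3, the results of Sections 4.2–4.4 and formula (15) hold on small enough balls around $\theta^*$. Choose a Euclidean norm with $|(I+tA)e|_*\le(1-ct)|e|_*$ for small $t>0$.

Almost surely on $\Omega_*$, (15) gives, for large $i$,
$$|e_{k_{i+1}}|_*\le(1-ct_i)|e_{k_i}|_*+Ct_ik_i^{-c}.$$
Since $b<1$, we have $k_{i+1}/k_i=1+o(t_i)$. Induction yields a deterministic $c_0>0$ such that
$$|e_k|=O(k^{-c_0})\quad\text{almost surely on }\Omega_*.\tag{18}$$
By Proposition 4.7, any given set of positive measure is also visited in $[k,2k)$ for all large $k$, almost surely on $\Omega_*$. The same is true for $(X_k^*)$, which is ergodic by (H2) and so visits $\mathcal C$ infinitely often.

Fix $\rho\in(\gamma/b,1)$ and $0<c_1<\min\{\rho c_0,1-\gamma\}$, and put $d_N=N^{-c_1}$. We now redo the construction of Section 4 with
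$$\tau=\gamma+\varepsilon,\qquad1/\alpha=\gamma+\varepsilon^2,$$
where $\varepsilon>0$ is small. Then (3) holds, $\alpha<2$, and
$$U=N^{2\gamma-1+O(\varepsilon)},\qquad N\lambda U=N^{\gamma-(1/\gamma-1)\varepsilon+O(\varepsilon^2)}.\tag{19}$$

Let $M$ be either $N$ or the least power of two above $N^\rho$. Let $k_0$ be the first $k\in[M,2M)$ with $X_k\in\mathcal C'$ and $|e_k|\le d_N$. Start the restricted recursion at $k_0$, and let $\sigma$ be its first time with $|e_k|>d_N$.

Let $\mathcal G_N$ be the event that $k_0$ exists, that $\zeta=8N$, and that the algorithm agrees with the restricted recursion on $[k_0,8N]$. By Lemma 4.5, the Borel–Cantelli lemma and (18),
$$\mathcal G_N\text{ holds for all large }N,\text{ almost surely on }\Omega_*.\tag{20}$$
In Sections 5.2 and 5.3, expectations concern the restricted recursion and are conditional on $\mathcal F_{k_0}$.

### 5.2. Linearization

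**Lemma 5.1.** *There is $c_2>0$, independent of small $\varepsilon$, such that for large $N$ and $4M\le k_1<k_2\le8N$,*
$$\mathbb E\Big[\Big|\sum_{k_1\le k<k_2}(Ae_k+F_k)\Big|;\ \zeta=8N\Big]\le N^{\gamma-c_2}.$$

*Proof.* The noise $\xi_{k+1}=F_{\theta_k}(X_{k+1})$ equals $F_{k+1}+O(\ell\Delta_k)$. Since $b>1/2$, we have $\sum_{k\in I}\Delta_k\le C|I|^{1/2}$. Lemma 4.6(b) therefore gives
$$\Big\|\sum_{k\in I,\,k<\zeta}\xi_{k+1}\Big\|_2\le\ell\sqrt{U(|I|+T)}.$$
Cut time after $k_0$ into blocks, the block starting at $k'$ having length $\lceil k'^{\,b}\rceil\ge T$. Within that block, put $\Xi_k=\sum_{k'\le i<k\wedge\zeta}\Delta_{i+1}\xi_{i+1}$. Summation by parts gives $\|\Xi_k\|_2\le\ell\sqrt{U\Delta_{k'}}$.

Before $\zeta$ we have $|h(\theta_k)-Ae_k|\le Cd_N|e_k|$, so
$$|e_{k+1}-\Xi_{k+1}|_*\le(1-c\Delta_{k+1})|e_k-\Xi_k|_*+C\Delta_{k+1}|\Xi_k|.$$
Each block thus contracts the $L^2$ norm of $|e_k|_*1_{k\le\zeta}$ by a fixed factor and adds at most $\ell\sqrt{U\Delta_{k'}}$. The ratio of the steps in consecutive blocks tends to one, and there are at least $cM^{1-b}$ blocks before $4M$. Hence
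$$\mathbb E[|e_k|^2;k\le\zeta]\le\ell U\Delta_k,\qquad4M\le k\le8N.$$
Now sum the identity $(e_{k+1}-e_k)/\Delta_{k+1}=Ae_k+\xi_{k+1}+O(|e_k|^2)$. After summation by parts, the sum in the lemma is bounded in norm by
$$C\Big(k_1^b|e_{k_1}|+k_2^b|e_{k_2}|+\sum k^{b-1}|e_k|+\sum|e_k|^2\Big)+\ell N^{1-b}.$$
Its expectation on $\{\zeta=8N\}$ is at most $\ell(\sqrt{UN^b}+UN^{1-b})$. By (19), the two exponents are $\gamma-(1-b)/2+O(\varepsilon)$ and $\gamma-(b-\gamma)+O(\varepsilon)$. □

Take $M=N$ and the interval $[4N,8N)$. By Lemma 4.6(b), the stopped sum of the $F_k$ over this interval has $L^2$ norm at most $N^{\gamma+O(\varepsilon)}$. Use Lemma 5.1, Markov's inequality, the Borel–Cantelli lemma and (20), and then sum over the dyadic scales. Almost surely on $\Omega_*$,
$$\sum_{k<4N}e_k=O(N^{\gamma+O(\varepsilon)}).\tag{21}$$
The same bound holds almost surely for $\sum_{k<4N}H_{\theta^*}(X_k^*)$.

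### 5.3. Comparison of characteristic functions

From now on $N\le n<2N$, $M\asymp N^\rho$, $k_1=4M$ and $k_2=n+1$. We adapt Nagaev's spectral method [13], with an approximate eigenfunction that depends on $\theta$.

**Lemma 5.2.** *Let $t\in\mathbb R^{n_\theta}$ with $|t|\le CN^{-\gamma+\varepsilon^2}$. There is a deterministic $\chi=\chi(N,t)$ such that*
$$\Big|\mathbb E\Big[\exp\Big(i\sum_{k_1\le k<k_2}\langle t,F_k\rangle\Big);\ \zeta=8N\Big]-(1+\chi)^{k_2-k_1}\Big|\le o(1)+C\,\mathbb P(\zeta<8N).$$
*The bound is uniform in the starting point. It also holds, with the same $\chi$, for the recursion frozen at $\theta^*$.*

*Proof.* Put $z_\theta=\langle t,F_\theta\rangle$, and use the index $*$ for $\theta^*$. The equation
$$(1+\lambda)\phi=e^{iz_*}(Q_*\phi+s_*+\lambda)$$
has a solution with $|\phi|\le1$, by the contraction principle and $Q_*1=1-s_*$. Define
$$f_\theta=(1+\lambda)(1-e^{-iz_\theta})\phi,\qquad\chi=\tilde\pi_*(f_*),\qquad\phi_\theta=1+G_\theta(f_\theta-\chi).$$
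Both $|f_\theta|$ and its Lipschitz constant in $\theta$ are at most $\ell|t|$. The equation for $\phi$ reads $\phi=1+G_*f_*$, so $|\phi-1|\le\ell|t|V_*$.

Let $|\theta-\theta^*|\le d_N$, so that $V_\theta\asymp V_*$. We have
$$\frac{f_\theta}{1+\lambda}-iz_\theta=(1-e^{-iz_\theta}-iz_\theta)+(1-e^{-iz_\theta})(\phi-1).$$
This function and its Lipschitz constant in $\theta$ are bounded by $\ell|t|^2V_*$. Also, $\tilde\pi_\theta(z_\theta)$ is $|t|$ times a negligible quantity. By (9) and (19), and since $c_1<1-\gamma$,
$$|\chi|\le d_N|t|,\qquad|\tilde\pi_\theta(f_\theta-\chi)|\le\ell d_N|t|^2U+\lambda|t|.$$
By (12), and since $\ell d_N|t|T\to0$,
$$|\phi_\theta-1|\le\ell|t|V_\theta,\qquad|\phi_\theta-\phi|\le\ell d_N|t|V_\theta\le1.$$
Put $R_k=\ell(\lambda|t|+d_N|t|^2)(V_k+U)$. Applying (13) to a multiple of $f_\theta-\chi$, we find on $\{k<\zeta\}$
$$\mathbb E_k\phi_{k+1}=\phi_k-f_k+\chi+O(R_k)=e^{-iz_k}\phi_k+\chi+O(R_k).$$
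Since $\chi(e^{iz_k}-\phi_k)=O(R_k)$, it follows that
$$e^{iz_k}\,\mathbb E_k\phi_{k+1}=(1+\chi)\phi_k+O(R_k).$$
By (9), (11) and (19), for small $\varepsilon$,
$$\mathbb E\sum_{k<\zeta}R_k\le\ell(\lambda|t|+d_N|t|^2)NU\le\ell N^{-(1/\gamma-1)\varepsilon+O(\varepsilon^2)}+\ell N^{-c_1+O(\varepsilon)}\to0.$$
Let $J_k=\mathbb E[\exp(i\sum_{k_1\le r<k}z_r)\phi_k;\,k\le\zeta]$. Then $|J_k|\le2$ and
$$\sum_{k_1\le k<k_2}|J_{k+1}-(1+\chi)J_k|\le o(1)+C\,\mathbb P(\zeta<8N).\tag{22}$$
At the two endpoints we may replace $\phi_k$ by $1$, because Lemma 4.5 gives
$$\mathbb E[|\phi_k-1|;k\le\zeta]\le\ell|t|T^{1/\alpha}\le N^{-\gamma(1-\gamma)+O(\varepsilon)}\to0.$$

The lemma now follows by iterating (22), provided that $|1+\chi|^r$ is bounded for $r\le k_2-k_1$. Only the case $|1+\chi|>1$ needs an argument. For the frozen recursion, $\mathbb P(\zeta<8N)\to0$ by Lemma 4.5, so (22) gives
$$(1+\chi)^{-(k_2-k_1)}J_{k_2}=J_{k_1}+o(1)=1+o(1).$$
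Hence $|1+\chi|^{k_2-k_1}\le3$ for large $N$. □

### 5.4. End of the proof

By (21), the times before $k_1$ contribute $O(n^{\rho\gamma+O(\varepsilon)})$ to $\sum e_k$. Together with Lemma 5.1 and (20), this gives on $\Omega_*$, for small $\varepsilon$,
$$n(\bar\theta_n-\theta^*)=-A^{-1}\sum_{k_1\le k\le n}F_{\theta_k}(X_k)+o_{\mathbb P}(n^{\gamma-\varepsilon^2}).\tag{23}$$
The last sum is $O_{\mathbb P}(n^{\gamma+O(\varepsilon)})$ by Lemma 4.6(b). Since $\varepsilon$ is arbitrary, this proves (i).

For (ii), fix a small $\varepsilon$ and take $c=\varepsilon^2$. For $u\in\mathbb R^{n_\theta}$, put $t=-A^{-\top}u/a_n$. Choose events $B_n\in\mathcal F_M$ with $\mathbb P(B_n\triangle\Omega_*)\to0$. By (20), $\mathbb P(B_n\setminus\mathcal G_N)\to0$. Integrate Lemma 5.2 over $B_n\cap\{k_0\text{ exists}\}$ and use (23):
$$\mathbb E\big[e^{i\langle u,\,n(\bar\theta_n-\theta^*)/a_n\rangle}\mid\Omega_*\big]=(1+\chi)^{k_2-k_1}+o(1).$$
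The same argument for $(X_k^*)$ gives the same right side. This proves (ii).

For (iii), let $R=(I+P_{\theta^*})/2$. Since $I-R^2\ge(I-P_{\theta^*})/2$, the kernel $R^2$ satisfies a weak Poincaré inequality of order $\kappa$. By [1, Theorem 8 and Example 9], $\|R^nf\|_2^2\le Cn^{-\kappa}\|f\|_\infty^2$ for bounded centred $f$.

The function $H_{\theta^*}$ is centred and has all moments. Truncating it at a small power of $n$ gives $\sum_n\|R^nH_{\theta^*}\|_2^2<\infty$ when $\kappa>1$. So $(1-z)^{-1}$ is integrable for the spectral measure of each coordinate of $H_{\theta^*}$ under $P_{\theta^*}$. For a stationary ergodic reversible chain, this implies the central limit theorem with finite asymptotic covariance [9]. We conclude by (ii) with $a_n=\sqrt n$. □

## 6. Examples

### 6.1. Sharpness of the exponents

Let $\mathcal X=(0,1)$ and $a(x)=x^{1/(1+\kappa)}$. From $x$, the chain jumps to a uniform point with probability $a(x)$, and otherwise stays put. With $Z=(1+\kappa)/\kappa$,
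$$\pi(dx)=\frac{dx}{Za(x)},\qquad j(x,y)=Za(x)a(y).$$
Take $\Theta=\mathbb R$, $H_\theta(x)=x-\theta$, $\theta^*=\int x\,d\pi$ and $\mathcal C=(1/2,1)$.

**Proposition 6.1.** *This example satisfies (A1), (A2), (H1) and (H2), and the event in Theorem 3.1(i) has probability one.*

*(a) If $b\le1/(1+\kappa)$, then almost surely $\theta_n$ does not converge to $\theta^*$.*

*(b) If $\kappa<1$ and $1/(1+\kappa)<b<1$, then $n^{\kappa/(1+\kappa)}(\bar\theta_n-\theta^*)$ converges to a nondegenerate stable law of index $1+\kappa$.*

*Proof.* Take $w=(\theta-\theta^*)^2$ and $L$ constant. With $\bar f=\int_0^1f\,dx$, we have $\mathcal D(f)=\pi(a(f-\bar f)^2)$. Also $\pi(a<1/t)=t^{-\kappa}$, and (H2) follows. The iterates are bounded, since the update is eventually a convex combination. The chain visits $\mathcal C$ infinitely often.

After the first jump, the successive positions $x_i$ and sojourn times $T_i$ form independent, identically distributed pairs. They satisfy $\mathbb ET_i=Z$ and
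$$\mathbb P(T_i>t)=\int_0^1(1-a(x))^{\lfloor t\rfloor}dx\sim\Gamma(2+\kappa)\,t^{-1-\kappa}.$$
The positions $x\ge\epsilon$ contribute an exponentially small amount, for each $\epsilon>0$.

(a) By the Borel–Cantelli lemma, $T_i>i^b$ and $x_i<\theta^*/2$ infinitely often. The $i$-th sojourn starts at a time equivalent to $Zi$, so the steps taken during such a sojourn sum to at least a fixed constant. If $\theta_n\to\theta^*$, the parameter would decrease by a fixed amount during each late sojourn of this kind. This is a contradiction.

(b) The variables $T_i(x_i-\theta^*)$ are centred. Their left tail is equivalent to $ct^{-1-\kappa}$ and their right tail is exponentially small. The stable limit theorem and Anscombe's theorem give a stable limit for $n^{-1/(1+\kappa)}\sum_{k\le n}(X_k^*-\theta^*)$, the two incomplete sojourns being tight by stationarity. Apply Theorems 3.1 and 3.2(ii). □

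**Remark 6.1.** For $\kappa<1$, no estimator has a uniformly better error exponent. Add $1_{(0,1/(4n))}$ to $H$. The hypotheses hold with constants independent of $n$, and the root moves by $(4n)^{-\kappa/(1+\kappa)}$. A chain started in $\mathcal C$ avoids this interval for $n$ steps with probability at least $3/4$. So in one of the two models, any estimator based on the observed states and values of $H$ errs by at least half this distance with probability at least $3/8$.

### 6.2. Random walk Metropolis in an exponential family

In MCMC-SAEM [10], $\theta$ is the running sufficient statistic, and
$$p_\theta(x)\propto f_0(x)\,e^{\langle\psi(\theta),S(x)\rangle},\qquad H_\theta=S-\theta,\qquad\mathcal X=\{0<f_0<\infty\}\subset\mathbb R^d.$$
Assume that $\psi$ is locally Lipschitz, with values in the interior of the natural parameter set. Use a bounded symmetric random walk proposal with $q(z)\ge c(1+|z|)^{-l}$ for some $l$, such as a Student density. Let $\mathcal C$ be any bounded set of positive measure on which $f_0$ and $S$ are bounded.

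**Proposition 6.2.** *Suppose that there are $u,r>0$ with $\int|x|^up_\theta\,dx<\infty$ and $\int p_\theta^{1+r}dx<\infty$ for every $\theta$. Then (A2) and (H1) hold, and (H2) holds at every $\theta$ with*
$$\kappa=\Big(\frac1r+\frac lu\Big)^{-1}.$$

*Proof.* Here $j_\theta(x,y)=q(x-y)/\max\{p_\theta(x),p_\theta(y)\}$, which gives (A2).

The inequalities of (H1) hold with $L=C(1+|S|)+\log_+(1/p_\vartheta)$, for a fixed $\vartheta\in\mathcal K$. The statistic $S$ has an exponential moment. By Hölder's inequality, the moment of order $u$ gives $\int p_\theta^{1-c}dx<\infty$ for small $c$. Since $|\log(p_\theta/p_\vartheta)|\le C(1+|S|)$, the function $L$ has an exponential moment under $\pi_\theta$.

For $t\ge1$, let $E=\{|x|\le t^{\kappa/u},\ p_\theta(x)\le t^{\kappa/r}\}$. Then $\pi_\theta(E^c)\le C_\theta t^{-\kappa}$, and $j_\theta\ge c/t$ on $E\times E$. Writing the variance as a double integral gives $\operatorname{Var}f\le Ct\mathcal D_\theta(f)+C_\theta t^{-\kappa}$. Rescaling $t$ gives (H2). □

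No continuity of the target in $x$ and no condition on its contours is needed. If each $p_\theta$ is bounded and has all moments, every $\kappa$ is admissible. Theorem 3.1 then covers all $b\in(0,1]$, and Theorem 3.2(iii) covers all $b\in(1/2,1)$, the usual range for Polyak–Juditsky averaging [15].

## 7. Application to Independent Component Analysis

We consider the model of [7, Section 6]. The observations are
$$y^i=BZ^i+E^i\in\mathbb R^d,\qquad1\le i\le n_o.$$
The matrix $B\in\mathbb R^{d\times p}$ is Gaussian with mean $\theta$ and covariance $\sigma_B^2I$. The coordinates of $Z^i$ and $E^i$ are Weibull with respective shapes $\eta_1,\eta_0\in(0,1)$. All these variables are independent. Put $\eta=\min(\eta_0,\eta_1)$.

The latent variable is $x=(B,Z^1,\dots,Z^{n_o})$, and MCMC-SAEM is (1) with $H_\theta(x)=B-\theta$. The posterior density blows up where a source or a noise coordinate vanishes, so the continuity condition (E1) of [7] fails. The acceptance probability is at most $\|q\|_\infty/p_\theta(x)$, which rules out geometric ergodicity [16, Theorem 5.1]. We use the proposal and the set $\mathcal C$ of Section 6.2.

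**Theorem 7.1.** *Assume $n_o\eta_1>dp$. For Lebesgue-almost every data set, the truncated process has the following properties.*

*(i) If $1-\eta<b\le1$, then almost surely it restarts finitely many times, and $\theta_n$ converges to the set of critical points of the likelihood.*

*(ii) Let $\max\{1-\eta,1/2\}<b<1$, and let $\theta^*$ be a nondegenerate local maximum with $\mathbb P(\theta_n\to\theta^*)>0$. Given this event,*
$$\bar\theta_n-\theta^*=O_{\mathbb P}\big(n^{-\min(\eta,1/2)+\varepsilon}\big)\quad\text{for every }\varepsilon>0.$$
*If $\eta>1/2$, the central limit theorem of Theorem 3.2(iii) holds.*

*Proof.* Let $\mathsf g_\theta(x,y)$ be the joint density. For $\theta$ in a bounded set, $\mathsf g_\theta\le e^{C|B|}\mathsf g_0$. Both Weibull densities belong to $L^{1+r}$ when $r<\eta/(1-\eta)$. Changing variables from $y$ to $E$ shows that, for such $r$ and for all $C,u$,
$$\iint e^{C|B|}\big((1+|x|)^u\,\mathsf g_0+\mathsf g_0^{1+r}\big)\,dx\,dy<\infty.$$
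Apply Fubini's theorem to countably many triples $(C,u,r)$. For almost every $y$, the natural parameter set is the whole space, and Proposition 6.2 gives (H2) for every $\kappa<\eta/(1-\eta)$.

Let $\mathsf l(B)$ be the density of the data given $B$. It is positive on a set of positive measure, since any data are attainable when all entries of $B$ are negative. The likelihood is the convolution of $\mathsf l$ with a Gaussian density, so it is positive and smooth. Let $w$ be minus its logarithm. Then $h=-\sigma_B^2\nabla w$, and Sard's theorem gives (A1).

It remains to show that $w$ has compact sublevel sets. A source coordinate falls in an interval of length $\epsilon$ with probability at most $C\epsilon^{\eta_1}$. Condition on everything except the source that multiplies the largest entry of $B$. This gives
$$\mathbb P\big(|y^i|\le R\text{ for all }i\mid B\big)\le C_R(1+|B|)^{-n_o\eta_1}.$$
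The right side is Lebesgue integrable in $B$, because $n_o\eta_1>dp$. By Fubini's theorem, $\mathsf l$ is integrable for almost every data set. Its Gaussian convolution then vanishes at infinity, so $w$ has compact sublevel sets.

Theorems 3.1(ii) and 3.2, with $\kappa$ close to $\eta/(1-\eta)$, give the two claims. □

## 8. Conclusion

For log-Lipschitz reversible kernels of Metropolis type, positive potentials are stable under changes of the parameter, up to a logarithmic factor. As a result, the polynomial mixing rate of the individual kernels gives the sharp range of power step sizes for stable, recurrent trajectories. The kernel at a regular stable root determines the limit law of the averaged algorithm, including in the infinite-variance regime.

The proofs do not cover non-reversible or componentwise samplers, targets whose support moves with $\theta$, or fields $H_\theta$ with only finitely many moments. For the recursion without restarts, stability and recurrence remain hypotheses.
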